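# A Short Proof of the Conditional Stationarity Bound for Inexact CDC-RGD

Claude

*Autonomous unpublished manuscript*

## Abstract

CDC-RGD minimizes a function $f$ over a compact embedded manifold using an approximate tangent projector and an approximation of the closest-point map $\pi$. Its convergence theorem assumes uniform bounds on both errors in a tube of radius below the reach. It also assumes an approximate projector of norm at most one, a bounded Lipschitz gradient, a step short enough to stay in the tube, and sufficient decrease for the exact method. We give a simpler proof under the same assumptions by tracking the scalar function $f\circ\pi$. Projection does not change this function, so the endpoints of the exact and inexact steps never have to be compared. One chain of three inequalities recovers the theorem and reduces the dependence of its error floor on the Lipschitz constant of $\pi$ from quadratic to linear.

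## 1 Introduction

When a manifold $\mathcal M$ is known only through samples, both geometric operations of Riemannian gradient descent (RGD) have to be estimated. The method of [1] replaces the tangent projector by a normalized carré-du-champ (CDC) field $G$, and the projection onto $\mathcal M$ by a denoiser $R$. It iterates

$$
x_{k+1}=R\bigl(x_k-\eta\,G(x_k)\nabla f(x_k)\bigr). \tag{1}
$$

Theorem 1 of [1] is conditional on uniform accuracy of $R$ and $G$, smoothness of $f$, a step-size restriction, and descent of the exact step. It says that the iterates stay near $\mathcal M$ and that their projections are stationary on average, up to an explicit floor. Its proof carries a vector error through a projection, the denoiser, a second projection, and finally the objective.

We measure progress with $F=f\circ\pi$ from the start. Exact projection leaves $F$ unchanged, so approximate projection changes it by at most a Lipschitz constant times the landing error. What remains is an ordinary perturbed descent estimate.

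This note provides: (i) a self-contained proof of the full theorem, with no auxiliary lemma; and (ii) from the same lines and assumptions, a floor that is never larger than the original one. The function $f\circ\pi$ is classical, and Kharitenko et al. [2] already use it, through its smoothness, for a related algorithm. Here only its Lipschitz continuity and its invariance under $\pi$ are needed.

## 2 Problem and tube geometry

Let $\mathcal M\subset\mathbb R^D$ be a compact embedded manifold with reach at least $\tau$. Fix $0<\tau_0<\tau$ and let

$$
\mathcal T=\{x:\operatorname{dist}(x,\mathcal M)<\tau_0\}.
$$

Everything below also holds for the closed tube. Each $x\in\mathcal T$ has a unique closest point $\pi(x)\in\mathcal M$. For $p\in\mathcal M$, let $P_p$ be the orthogonal projector onto the tangent space, so that $\operatorname{grad}_{\mathcal M}f(p)=P_p\nabla f(p)$. The goal is to minimize $f$ on $\mathcal M$, and $f_*$ denotes its minimum there. Matrix norms are operator norms.

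As in [1], $C_f$ and $L_\pi$ are Lipschitz constants of $f$ and $\pi$ on $\mathcal T$. One may take $L_\pi=\tau/(\tau-\tau_0)$ [3, Theorem 4.8(8)], but we do not use this value.

## 3 Method

Define the closest-point extension $F=f\circ\pi$ on $\mathcal T$, and let $K$ be its least Lipschitz constant. Since $F$ is a composition of Lipschitz maps, $K\le C_fL_\pi$. Since $\pi$ fixes $\mathcal M$, we have $\pi\circ\pi=\pi$. Thus, for all $u,v\in\mathcal T$,

$$
|F(u)-F(v)|\le K\|u-v\|,\qquad F(\pi(u))=F(u). \tag{2}
$$

The second property allows $F$ to be compared directly at the trial points, before either is projected.

## 4 Inexact convergence analysis

The hypotheses are those of [1, Theorem 1]. The maps $R$ and $G$ satisfy, for all $x\in\mathcal T$,

$$
\|R(x)-\pi(x)\|\le\delta_R,\qquad \|G(x)-P_{\pi(x)}\|\le\delta_G,\qquad \|G(x)\|\le1. \tag{3}
$$

The exact method has sufficient decrease: for some $a>0$ and all $p\in\mathcal M$,

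$$
f\bigl(\pi(p-\eta P_p\nabla f(p))\bigr)\le f(p)-a\eta\|P_p\nabla f(p)\|^2. \tag{4}
$$

Condition (4) is an assumption in [1] as well.

**Theorem 1 (Feasibility and stationarity of inexact CDC-RGD).** *In the setting of Section 2, suppose that $\nabla f$ is $L$-Lipschitz and $\|\nabla f\|\le C$ on $\mathcal T$. Let $\eta>0$ satisfy $\eta C+\delta_R<\tau_0$, and assume (3) and (4). Then for every $x_0\in\mathcal M$ the iteration (1) is well defined, and $\operatorname{dist}(x_k,\mathcal M)\le\delta_R$ for all $k$. With $p_k=\pi(x_k)$, for every $N\ge1$,*

$$
\frac1N\sum_{k=0}^{N-1}\|\operatorname{grad}_{\mathcal M}f(p_k)\|^2
\le\frac{f(p_0)-f_*}{a\eta N}+\frac{K}{a\eta}\bigl[2\delta_R+\eta(C\delta_G+L\delta_R)\bigr]. \tag{5}
$$

*In particular, the bound of [1] holds:*

$$
\frac1N\sum_{k=0}^{N-1}\|\operatorname{grad}_{\mathcal M}f(p_k)\|^2
\le\frac{f(p_0)-f_*}{a\eta N}+\frac{C_fL_\pi}{a\eta}\bigl[(1+L_\pi)\delta_R+L_\pi\eta(C\delta_G+L\delta_R)\bigr]. \tag{6}
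$$

*Proof.* Suppose that $x=x_k$ is within $\delta_R$ of $\mathcal M$, as $x_0$ is. Put $p=\pi(x)$ and

$$
y=x-\eta G(x)\nabla f(x),\qquad z=p-\eta P_p\nabla f(p).
$$

Both points are within $\delta_R+\eta C<\tau_0$ of $p$, so they lie in $\mathcal T$. Hence $x_{k+1}=R(y)$ is defined and is within $\delta_R$ of $\pi(y)\in\mathcal M$. This proves feasibility by induction.

The difference

$$
y-z=(x-p)-\eta\,(G(x)-P_p)\nabla f(x)-\eta\,P_p\bigl(\nabla f(x)-\nabla f(p)\bigr)
$$

has norm at most $e:=\delta_R+\eta(C\delta_G+L\delta_R)$. Therefore, by (2),

$$
\begin{aligned}
F(x_{k+1})&\le F(y)+K\delta_R
&&\text{since }\|x_{k+1}-\pi(y)\|\le\delta_R,\\
&\le F(z)+K(\delta_R+e)
&&\text{since }\|y-z\|\le e,\\
&\le F(x_k)-a\eta\|\operatorname{grad}_{\mathcal M}f(p_k)\|^2+K(\delta_R+e)
&&\text{by (4).}
\end{aligned}
$$

Summing over $k<N$ and using $F(x_0)=f(p_0)$ and $F(x_N)\ge f_*$ gives (5).

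Finally, (6) follows from $K\le C_fL_\pi$ and $L_\pi\ge1$. The latter holds because $\pi$ fixes $\mathcal M$, unless $\mathcal M$ is a single point, in which case the left side of (6) is zero. ∎

**Comparison with the original proof.** Both arguments bound $\|y-z\|$ by $e$, and both end by telescoping. Between these steps, [1] does the following:

1. It introduces the exact endpoint $\pi(z)$ and bounds $\|\pi(y)-\pi(z)\|$ by $L_\pi e$.
2. It adds the landing error, obtaining $\|x_{k+1}-\pi(z)\|\le\rho:=\delta_R+L_\pi e$.
3. It projects again, obtaining $\|p_{k+1}-\pi(z)\|\le L_\pi\rho$.
4. It converts this distance into an objective error $C_fL_\pi\rho$.

Our proof replaces these four nested estimates by two uses of the same scalar inequality (2). The error $e$ no longer passes through $\pi$ twice. Even with the crude bound $K\le C_fL_\pi$, the error per step falls from $C_fL_\pi(\delta_R+L_\pi e)$ to $C_fL_\pi(\delta_R+e)$.

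The proof also uses less: $C_f$ and $L_\pi$ play no role in (5). The constant $K$ depends on $f$ only through its values on $\mathcal M$, whereas $C_f$ also reflects variation in normal directions.

The value of $e$ is taken from [1, Appendix B]. The splitting displayed there has $G(x)$ in its last term. An exact decomposition needs $P_p$ in that position, as above, and the resulting bound is the same.

## 5 Examples and limitations

Two examples test the constants in (5). Let $\mathcal M$ be the unit circle, let $f$ be the second coordinate, and take $0<\eta<1/3$ and $\tau_0=3\eta$. Then $C=C_f=1$ and $L=0$. The identity

$$
\|u-v\|^2=(\|u\|-\|v\|)^2+\|u\|\,\|v\|\,\|\pi(u)-\pi(v)\|^2
$$

gives $K\le(1-3\eta)^{-1}$. For $g=P_p\nabla f(p)$ and $z=p-\eta g$,

$$
f(z)=f(p)-\eta\|g\|^2,\qquad \|\pi(z)-z\|=\sqrt{1+\eta^2\|g\|^2}-1\le\tfrac12\eta^2\|g\|^2.
$$

So (4) holds with $a=1-\eta/2$. Start at $x_0=(1,0)$, where the Riemannian gradient has norm $1$. In both examples the iteration stays at $x_0$, so the left side of (5) equals $1$ for every $N$.

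**Tangent error.** Take $R=\pi$ and $G=0$, with $\delta_R=0$ and $\delta_G=1$. The floor in (5) is $K/a$, which is at most $1+O(\eta)$. The coefficient of the $\delta_G$ term therefore cannot be reduced by a universal factor.

**Landing error.** Take $G(x)=P_{\pi(x)}$, and let $R$ be $\pi$ followed by counterclockwise rotation through the angle $\arctan\eta$. Then (3) holds with $\delta_G=0$ and $\delta_R=\eta$, and $R$ sends the trial point $(1,-\eta)$ back to $x_0$. The floor is $2K/a\le2+O(\eta)$. The coefficient $2$ in (5) therefore cannot be replaced by a universal constant below $1$.

**Scope.** These examples do not show that linear dependence on the errors is optimal when $\delta_G$ and $\delta_R/\eta$ are small. Like the original theorem, ours does not show that training produces maps satisfying (3).

## 6 Related work

The theorem and the trial-point estimate are due to [1], which contains the only earlier proof of this statement that we know. The closest other analysis is that of Kharitenko et al. [2, Theorem 5 and Appendix G.2]. They treat the analogue of (1) in which $G$ is the Jacobian of the denoiser, on a $C^3$ manifold, and use a Lipschitz constant for $\nabla(f\circ\pi)$. Their theorem derives descent from a step-size condition instead of assuming (4), so it is a different statement. Our proof never differentiates $F$ or $\pi$.

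The extension $f\circ\pi$ underlies the closest point method of Ruuth and Merriman [4]. Composing the objective with a map that fixes the manifold is also the basis of constraint dissolving [5]. Projected iterates are studied as a shadow sequence in [6], and summing a sufficient-decrease inequality is the standard route to Riemannian complexity bounds [7]. Su and Huang [8, Lemma 3.5] analyze an inexact retraction on the Stiefel manifold by comparing exact and inexact endpoints. Other methods with estimated geometry use a denoiser alone [9] or local PCA [10].

## 7 Conclusion

Under its original hypotheses, the convergence theorem for CDC-RGD follows from the trial-point estimate and two properties of $f\circ\pi$: it is Lipschitz, and projection preserves it. Using these properties directly removes the endpoint comparison from the proof and the factor $L_\pi^2$ from the bound.
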